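# CONVERGENT LEARNING RATES FOR LINEAR SGD ON A FINITE GAUSSIAN DATASET

Claude

*Autonomous unpublished manuscript*

A PREPRINT

**ABSTRACT**

Bulatov and Grossman give the largest learning rates $\alpha_m$ and $\alpha_a$ for monotonic and asymptotic mean-square convergence of SGD on noiseless least squares, when every step sees a fresh centered Gaussian observation. We determine both thresholds when SGD instead samples with replacement from $n$ such observations. Our formulas have a relative error that vanishes as $n\to\infty$, uniformly over dimensions and covariances. For asymptotic convergence the error has the optimal order $n^{-1/2}$.

On a finite dataset of dimension much larger than $n$, the rate $\alpha_a$ can be too large by a factor tending to $3-\sqrt3$, and this factor is the worst possible. In the limit, rates below $\alpha_m$ give convergence for every covariance, and $\alpha_m$ is the exact threshold in the worst example. At bounded effective rank, $\alpha_m$ remains the threshold for *monotonic* convergence if and only if $n\ge(1-o(1))\,d\log d$.

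## 1 Overview

Draw $x_1,\dots,x_n$ independently from $N(0,H)$ on $\mathbb R^d$, where $H$ has eigenvalues $s_1\ge\dots\ge s_d>0$. Keep this dataset fixed, and run SGD with learning rate $\alpha>0$ on a consistent least squares problem with these inputs. Measured from the solution nearest to the starting point, the error stays in $V=\operatorname{span}(x_1,\dots,x_n)$ and follows

$$\eta_{k+1}=(I-\alpha x_{i_k}x_{i_k}')\eta_k$$

The indices $i_k$ are independent and uniform. Writing $E_{\rm sgd}$ for the average over indices alone, the dataset has two thresholds:

- $\alpha<\hat\alpha_m$ holds iff $E_{\rm sgd}\|\eta_1\|^2<\|\eta_0\|^2$ for all nonzero $\eta_0\in V$ (monotonic convergence)
- $\alpha<\hat\alpha_a$ holds iff $E_{\rm sgd}\|\eta_k\|^2\to0$ for all $\eta_0\in V$ (asymptotic convergence)

Bulatov and Grossman [2] pose the problem for a dataset, and then evaluate the thresholds using the moments of the Gaussian distribution. Their answers, exact for fresh observations, are

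$$\frac2{\alpha_m}=\operatorname{Tr}H+2\|H\| \tag{1}$$

$$\frac2{\alpha_a}=\rho\big(2\operatorname{diag}(s)+s\mathbf 1'\big) \tag{2}$$

where $\rho$ is the spectral radius. We determine how far these formulas extend to the dataset itself.

Let $X$ have rows $x_i'$, let $G=XX'$, and let $\hat s_1\ge\dots\ge\hat s_n\ge0$ be the eigenvalues of $G/n$. Constants $c,C$ and those hidden in $O(\cdot)$ are absolute. Limits are in probability as $n\to\infty$, with $d$ and $H$ allowed to depend on $n$.

**Theorem 1 (monotonic convergence).** *Let $\gamma=\min(1,d/n)$ and $W=\max_i\|x_i\|^2-\operatorname{Tr}H$. For $n\ge C$ and all $d,H$, with probability at least $1-C/\log n$,*

$$\frac2{\hat\alpha_m}=\Big(1+O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big)\Big)\Big(\operatorname{Tr}H+\max\{2\|H\|,\ \gamma W\}\Big) \tag{3}$$

*If the effective rank $\operatorname{Tr}H/\|H\|$ stays bounded, then $W=(2+o(1))\|H\|\log n$. In that case $\hat\alpha_m/\alpha_m\to1$ if and only if $\limsup\,(d\log d)/n\le1$.*

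The asymptotic threshold needs one new parameter. For a nonzero vector $s\ge0$ and a number $t\ge0$, define

$$R(s,t)=\lambda_{\max}\begin{pmatrix}\|s\|_1&\sqrt2\,s'\\ \sqrt2\,s& tI+2\operatorname{diag}(s)\end{pmatrix} \tag{4}$$

Equivalently, $R(s,t)$ is the unique solution $R>t+2\|s\|_\infty$ of

$$R=\|s\|_1+\sum_a\frac{2s_a^2}{R-t-2s_a} \tag{5}$$

Padding $s$ with zeros does not change $R$. At $t=0$, Eq 5 rearranges to $\sum_a s_a/(R-2s_a)=1$, the eigenvalue equation for Eq 2. Thus $R(s,0)=2/\alpha_a$.

The value of $t$ that describes a dataset is the average harmonic mean of two eigenvalues of $G$. With $0/0=0$, put

$$\hat\tau=\frac1n\sum_{a,b=1}^n\frac{2\hat s_a\hat s_b}{\hat s_a+\hat s_b},\qquad \tau=E\hat\tau,\qquad \theta=\sum_{i=1}^d\min\Big(1,\frac in\Big)s_i \tag{6}$$

**Theorem 2 (asymptotic convergence).** *For all $n,d,H$ we have $\theta/24\le\tau\le4\theta$ and*

$$E\,\Big|\frac2{\hat\alpha_a}-R(s,\tau)\Big|\le\frac{C\operatorname{Tr}H}{\sqrt n} \tag{7}$$

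The order $n^{-1/2}$ is optimal for any deterministic formula. Indeed, for $d=1$ and $H=1$ we have $2/\hat\alpha_a=\sum x_i^4/\sum x_i^2$, so $\sqrt n\,(2/\hat\alpha_a-3)$ converges in law to $N(0,42)$.

**Corollary 3.**

*(a) For all $n,d,H$ there is a random $\varepsilon\ge0$ with $E\varepsilon\le C/\sqrt n$ such that*

$$\frac{1-\varepsilon}{\alpha_a}\le\frac1{\hat\alpha_a}\le\frac{1+\varepsilon}{\alpha_m}$$

*(b) $\hat\alpha_a/\alpha_a\to1$ if and only if $\theta\,\|H\|/(\operatorname{Tr}H)^2\to0$.*

*(c) We always have $\alpha_a/\hat\alpha_a\le(1+\varepsilon)(3-\sqrt3)$. For the covariances of Section 1.1, $\alpha_a/\hat\alpha_a\to3-\sqrt3$ and $\hat\alpha_a/\alpha_m\to1$.*

So Eq 1, which was derived for monotonic convergence, is the formula that guarantees asymptotic convergence on large Gaussian datasets. Eq 2 fails exactly when the top eigenvalue and the eigenvalues of index at least of order $n$ both carry a nonvanishing share of the trace. For truncations of a fixed summable spectrum we have $\theta\to0$, so Eq 2 remains correct even when $d\gg n$.

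After an example and a summary of earlier work, we prove Theorem 1 in Section 3, and Theorem 2 and Corollary 3 in Section 4. Appendix A collects moment estimates, Appendix B works out the example, and Appendix C treats larger batches. All convergence statements are in mean square, as in [2]. We make no claim about divergence of individual runs.

### 1.1 Example

Take one strong direction and $m$ weak ones, with $m/n\to\infty$:

$$H=\operatorname{diag}\Big(1,\frac3m,\dots,\frac3m\Big)$$

The thresholds behave as follows.

| | fresh observations | dataset of size $n$ |
|---|---|---|
| monotonic | $\alpha_m=1/3$ | $\hat\alpha_m\sim1/\log n$ |
| asymptotic | $\alpha_a\to1-1/\sqrt3\approx0.423$ | $\hat\alpha_a\to1/3$ |

At $\alpha=0.4$, SGD converges on fresh observations. On the dataset, the worst-case expected squared error grows in the long run by a factor tending to $e^{6/5}\approx3.3$ every $n$ steps.

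Informally, the weak directions give each observation a private coordinate. When observation $i$ is used, error moves from the strong direction into this coordinate with weight $x_{i1}^2$. When it is used again, that error moves back with the same weight. The round trip has average weight $E[x_{i1}^4]=3$, whereas two independent observations would give $1$.

## 2 Previous results

For fresh Gaussian observations, mean-square convergence holds iff $\alpha\|H\|<1$ and

$$\sum_i\frac{\alpha s_i}{2-2\alpha s_i}<1$$

This goes back to Horowitz and Senne [6] and Feuer and Weinstein [4], and is equivalent to Eq 2. Valeyre [14] gives a recent account that includes batches, and lists reuse of a finite training set among the cases not covered.

For a given dataset, a simple sufficient condition is (see Ma, Bassily and Belkin [9])

$$\alpha\max_i\|x_i\|^2<2$$

The exact threshold is a generalized eigenvalue of a problem on $d\times d$ matrices (Défossez and Bach [3], Mulayoff and Michaeli [11], and [2]). That description involves all fourth moments of the data. Velikanov, Kuznedelev and Yarotsky [15] obtain conditions in terms of the spectrum by approximating the noise term.

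The closest result for random datasets is due to Paquette, Lee, Pedregosa and Paquette [12]. They take $d$ proportional to $n$ and a bounded limiting spectrum without outliers. In our normalization their limiting convergence condition is

$$\alpha\operatorname{Tr}H<2$$

In that regime $\|H\|/\operatorname{Tr}H\to0$, so $\alpha_m$, $\alpha_a$ and $\hat\alpha_a$ agree to leading order. We borrow their use of Haar distributed singular vectors. Ranade and Sahai [13] distinguish stability on fresh and on revisited examples in a stylized one-spike model, in a regime where the spike is also a vanishing share of the trace.

For power-law Gaussian data, Lin, Wu and Bartlett [7] prove multi-pass risk bounds for learning rates of order at most $1/\log n$, and leave open the relaxation of this condition. We do not address test risk. Our results show that the logarithm is unnecessary for convergence. It is necessary for monotonic convergence when $d\ge n$ and the effective rank is bounded.

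## 3 Derivation of the monotonic threshold

For $y=X\eta_0$, expanding one step gives

$$E_{\rm sgd}\|\eta_1\|^2-\|\eta_0\|^2=\frac\alpha n\sum_i(\alpha\|x_i\|^2-2)\,y_i^2$$

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the column space of $X$. Then

$$\frac2{\hat\alpha_m}=\max_{Py=y,\ \|y\|=1}\ \sum_i\|x_i\|^2y_i^2 \tag{8}$$

### 3.1 Gaussian case

Take $H$ diagonal with $\operatorname{Tr}H=1$. Write $x_i=H^{1/2}z_i$, let $Z$ have rows $z_i'$, and put

$$\xi_i=\|x_i\|^2-1,\qquad \mu=\frac2{\hat\alpha_m}-1,\qquad \nu=\|s\|_2,\qquad \ell=\log n$$

Thus $\mu$ is the maximum of $\sum\xi_iy_i^2$ over the vectors in Eq 8, and $s_1\le\nu\le\sqrt{s_1}\le1$.

Each of the finitely many estimates below holds with probability $1-O(1/\ell)$, and we work on the event that all of them hold. The concentration and net arguments are the standard ones of [16, Chapters 2, 4 and 5]. By Eq 24 in Appendix A, $\hat s_1=s_1+O(1/\ell)$.

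**Size of $W$.** Bernstein's inequality gives $\Pr(|\xi_i|>u\nu)\le2e^{-cu}$ for $u\ge1$.

For a lower bound, write $\xi_i=s_1(z_{i1}^2-1)+Y$, where $Y$ is independent of $z_{i1}$. This variable is centered and satisfies $EY^4\le15(EY^2)^2$, so Hölder's inequality gives $\Pr(Y\ge0)\ge1/60$. Hence $\Pr(\xi_i\ge s_1\ell)\ge c/\sqrt{n\ell}$. Together these bounds give

$$s_1\ell\le W\le\max_i|\xi_i|\le C\ell \tag{9}$$

If $d\ge n$ then $P=I$ and $\mu=W\ge2s_1$, which proves Eq 3. Assume from now on that $d<n$.

**Observations of unusual length.** Choose $\Lambda=C\log\ell$ so that $\Pr(|\xi_i|>\Lambda\nu)\le\ell^{-9}$, and let $S=\{i:|\xi_i|>\Lambda\nu\}$. By Markov's inequality, $|S|\le k:=\lfloor n\ell^{-8}\rfloor$.

The range of $P$ is a uniformly random $d$-dimensional subspace. For a fixed unit vector $y$, concentration on the sphere gives

$$\Pr\big(|y'Py-\gamma|>\ell^{-3}/2\big)\le2e^{-cn\ell^{-6}}$$

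Take a $1/4$-net of the unit sphere of every $k$-dimensional coordinate subspace. These nets have at most $(9n)^k=e^{O(n\ell^{-7})}$ points in total. A union bound therefore controls all principal submatrices of size at most $k$ at once. In particular

$$\|P_{SS}-\gamma I\|\le\ell^{-3} \tag{10}$$

**The other observations.** Put $\delta=\Lambda\nu\sqrt\gamma+1/\ell$. We claim that, uniformly over unit $y$ with $Py=y$,

$$\sum_{i\notin S}\xi_iy_i^2=\frac2n\,y'Gy+O(\delta) \tag{11}$$

If $\gamma\ge1/4$, both quadratic forms are $O(\delta)$, so the claim holds.

Otherwise let $\bar\xi_i=\xi_i1\{i\notin S\}$ and $\epsilon=\sqrt{(d+\ell)/n}$. We have $E[\xi_iz_iz_i']=2H$. By Cauchy–Schwarz, replacing $\xi_i$ with $\bar\xi_i$ changes this matrix by $O(\ell^{-4})$ in norm. For a unit vector $u$, the variables $\bar\xi_i(u'z_i)^2$ are independent with subexponential norm $O(\Lambda\nu)$. Bernstein's inequality and a net give

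$$\Big\|\frac1n\sum_i\bar\xi_iz_iz_i'-2H\Big\|\le C(\Lambda\nu\epsilon+\ell^{-4})$$

The usual bounds on Gaussian singular values give $\|Z'Z/n-I\|\le C\epsilon$ and $Z'Z/n\succeq I/9$. So $y=Zu/\sqrt n$ with $\|u\|\le3$, and the left side of Eq 11 is $2u'Hu+O(\delta)$. Also

$$\frac1n\,y'Gy=u'\,\frac{Z'Z}n\,H\,\frac{Z'Z}n\,u=u'Hu+O(s_1\epsilon)$$

This proves Eq 11.

**Upper bound.** Let $I_S$ consist of the columns of the identity indexed by $S$, and form the block matrix

$$M=\big[\,(2G/n)^{1/2}\quad \sqrt W\,PI_S\,\big]$$

Eq 11 and $\xi_i\le W$ imply $\mu\le\|MM'\|+O(\delta)$. The diagonal blocks of $M'M$ are $2G/n$ and $WP_{SS}$. Since $G^{1/2}P=G^{1/2}$, the off-diagonal block has squared Frobenius norm

$$\frac{2W}n\sum_{i\in S}\|x_i\|^2=O(\ell^{-6})$$

Using Eq 9 and 10, we get $\mu\le\max(2s_1,\gamma W)+O(\delta)$.

**Lower bound.** Take $y$ proportional to the first column of $Z$. Chebyshev's inequality gives $\mu\ge2s_1-O(1/\ell)$.

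Next choose $i$ with $\xi_i=W$. If $i\notin S$ or $\gamma<\ell^{-2}$, then $\gamma W=O(\delta)$ and nothing more is needed. Otherwise take $y=Pe_i/\sqrt{P_{ii}}$. From Eq 9–11 and $G\succeq0$,

$$\mu\ge WP_{ii}-\frac{C\ell}{P_{ii}}\sum_{j\in S\setminus\{i\}}P_{ij}^2-O(\delta)\ge\gamma W-O(\delta)$$

Here the sum is at most $\ell^{-6}$ and $P_{ii}\ge\ell^{-2}/2$.

We have shown that $\mu=\max(2s_1,\gamma W)+O(\delta)$. By Eq 9,

$$\nu\sqrt\gamma\le\sqrt{\gamma W/\ell}\le(1+\gamma W)/\sqrt\ell$$

This turns the additive error into the relative error of Eq 3.

### 3.2 Bounded effective rank

Suppose $s_1$ stays bounded away from zero. The norm $\|H^{1/2}z\|$ is $\sqrt{s_1}$-Lipschitz in $z$ and has mean at most $1$. Gaussian concentration gives

$$s_1\max_iz_{i1}^2\le\max_i\|x_i\|^2\le\big(1+(1+o(1))\sqrt{2s_1\ell}\,\big)^2$$

Hence $W=(2+o(1))s_1\ell$. By Eq 3, $\hat\alpha_m/\alpha_m\to1$ iff $\limsup\gamma\ell\le1$, that is, iff $\limsup(d\log n)/n\le1$.

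We may replace $\log n$ by $\log d$ in this condition. For $d\le n/\ell^2$ both ratios tend to zero, for $d\ge n$ both tend to infinity, and in between $\log d\sim\log n$. This completes the proof of Theorem 1.

## 4 Derivation of the asymptotic threshold

For symmetric matrices $A$ on $V$, define $L(A)=X'XA+AX'X$ and $\Phi(A)=(x_i'Ax_i)_{i\le n}$. One SGD step transforms the second moment of the error by

$$T=I-\frac\alpha n\,(L-\alpha\Phi^*\Phi)$$

This operator is self-adjoint and preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, $\rho(T)$ is its largest eigenvalue. SGD converges iff $\rho(T)<1$.

### 4.1 Characterization in terms of the Gram matrix

For $\zeta\ge0$, the inequality $\rho(T)<1+\alpha\zeta/n$ says that $\alpha\Phi^*\Phi\prec L+\zeta$. Since $L\succ0$, we obtain

$$\rho(T)<1+\frac{\alpha\zeta}n\iff\alpha\|K_\zeta\|<2,\qquad K_\zeta=2\Phi(L+\zeta)^{-1}\Phi^* \tag{12}$$

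In particular $2/\hat\alpha_a=\|K_0\|$. The $n\times n$ matrix $K_0/2$ has the same nonzero eigenvalues as the Lyapunov power iteration of [2, Section 4.2]. Criteria of this kind are known in control as mean-square small gain theorems [8].

Write $G=U\operatorname{diag}(\lambda)U'$ with $\lambda=n\hat s$. In an eigenbasis of $X'X$, the vector $x_i$ has coordinates $\sqrt{\lambda_a}\,U_{ia}$. So $K_\zeta$ is the matrix

$$K_{ij}=\sum_{a,b}h_{ab}\,U_{ia}U_{ib}U_{ja}U_{jb} \tag{13}$$

for the choice

$$h_{ab}=\frac{2\lambda_a\lambda_b}{\lambda_a+\lambda_b+\zeta}=2\int_0^\infty\lambda_a\lambda_b\,e^{-(\lambda_a+\lambda_b+\zeta)u}\,du \tag{14}$$

The integral shows that $h$ is positive semidefinite.

### 4.2 Gaussian case

For Gaussian data, the law of $G$ is invariant under orthogonal conjugation, whatever $H$ is. We may therefore take $U$ Haar distributed on $O(n)$ and independent of $\lambda$. The main step is the following estimate, which needs no condition on the spectrum.

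**Proposition 4.** *Let $h\ne0$ be a fixed positive semidefinite $n\times n$ matrix, let $U$ be Haar distributed, and define $K$ by Eq 13. Put $\sigma_a=h_{aa}/n$ and $t=n^{-2}\sum_{a,b}h_{ab}$. Then*

$$E\,\big|\,\|K\|-R(\sigma,t)\big|\le C\|\sigma\|_1/\sqrt n$$

*Proof.* We construct an approximate eigenvector, and then show that it overlaps the Perron vector of $K$.

Scale so that $\|\sigma\|_1=1$, and write $R=R(\sigma,t)$ and $\Delta=R-t$. Let $u_i$ be the rows of $U$. The row sums of $K$ are

$$q_i=(K\mathbf 1)_i=n\sum_a\sigma_aU_{ia}^2\le n$$

On $\mathbb R^n$ we use the normalized norms $|f|_p=(n^{-1}\sum|f_i|^p)^{1/p}$ and the normalized inner product.

**Step 1: the entries of $K$.** Write $h=\sum_lf_lf_l'$, and split $f_l=m_l\mathbf 1+g_l$ with $g_l\perp\mathbf 1$. Then $\sum m_l^2=t$ and $\sum\|g_l\|_2^2=n(1-t)$, so $0\le t\le1$. Since $K_{ij}=\sum_l(u_i'\operatorname{diag}(f_l)u_j)^2$, the entries of $K$ are nonnegative, and

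$$K=tI+\operatorname{diag}(\omega)+J$$

where

$$\omega_i=2u_i'\operatorname{diag}\Big(\sum_lm_lg_l\Big)u_i,\qquad J_{ij}=\sum_l\big(u_i'\operatorname{diag}(g_l)u_j\big)^2$$

The diagonal matrices inside these forms are traceless, and $\|\sum m_lg_l\|_2^2\le n(1-t)$. Eq 22 and Minkowski's inequality give, for each fixed $p$,

$$\|\omega_i\|_{L^p}\le C_p\sqrt{\frac{1-t}n},\qquad\|J_{ij}\|_{L^p}\le C_p\,\frac{1-t}n \tag{15}$$

Nonnegativity also gives $\|K\|\le\max q_i\le n$. As $R\le5$ by Eq 4, we may assume $n\ge4$.

**Step 2: a candidate eigenvector.** Eq 5 reads

$$\Delta=(1-t)+\sum_a\frac{2\sigma_a^2}{\Delta-2\sigma_a}$$

All terms on the right are nonnegative. Therefore

$$\Delta\ge1-t,\qquad\Delta\ge\sqrt2\,\|\sigma\|_2\ge n^{-1/2},\qquad\Delta\ge(1+\sqrt3)\,\sigma_a \tag{16}$$

The last bound gives $\Delta-2\sigma_a\ge\Delta/4$. Define

$$c_a=\frac{\sigma_a}{\Delta-2\sigma_a},\qquad v_i=1+\sum_ac_a\,(nU_{ia}^2-1)$$

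Then $\sum c_a^2\le8$ and $\langle v,\mathbf 1\rangle=1$. We also have the identities

$$R=1+2\sum_a\sigma_ac_a,\qquad Rc_a=\sigma_a+tc_a+2\sigma_ac_a \tag{17}$$

**Step 3: the residual.** We claim that $r=Kv-Rv$ satisfies

$$E|r|_2^2\le C/n \tag{18}$$

Let $\Gamma$ be the traceless part of $\operatorname{diag}(c_1,\dots,c_n)$, so that $\|\Gamma\|_F\le3$ and $v_j=1+nu_j'\Gamma u_j$. Fix $i$, write $u=u_i$, and let $N_{ab}=h_{ab}U_{ia}U_{ib}$. Then $N\succeq0$, $\operatorname{Tr}N=q_i$ and $K_{ij}=u_j'Nu_j$. Thus

$$(Kv)_i=q_i+K_{ii}(v_i-1)+nQ,\qquad Q=\sum_{j\ne i}(u_j'Nu_j)(u_j'\Gamma u_j)$$

By Eq 22, the variables $q_i$, $v_i$ and $\sqrt n\,\|\Gamma u\|$ are bounded in every fixed $L^p$.

Given $u$, the other rows form a Haar orthonormal basis of $u^\perp$. Let $A$ and $B$ be the compressions of $N$ and $\Gamma$ to $u^\perp$, so that $\|A\|_F\le q_i$ and $\|B\|_F\le3$. By Eq 23, the conditional standard deviation of $nQ$ is at most $Cq_i/\sqrt n$, and its conditional mean is

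$$\frac n{n+1}\,(\operatorname{Tr}A\operatorname{Tr}B+2\operatorname{Tr}AB)$$

Since $\operatorname{Tr}B=-u'\Gamma u$, the first product is at most $q_i\|\Gamma u\|$ in absolute value. For the second term,

$$|\operatorname{Tr}AB-\operatorname{Tr}N\Gamma|=|(u'Nu)(u'\Gamma u)-2u'N\Gamma u|\le3q_i\|\Gamma u\|$$

$$\operatorname{Tr}N\Gamma=n\sum_a\sigma_ac_aU_{ia}^2-\frac{q_i}n\sum_ac_a$$

Here $|\operatorname{Tr}N\Gamma|\le3q_i$ and $\sum c_a\le3\sqrt n$. Finally, Eq 15 gives $\|K_{ii}-t\|_{L^4}\le C/\sqrt n$. So, up to an error of $L^2$ norm at most $C/\sqrt n$, the entry $(Kv)_i$ equals

$$q_i+t(v_i-1)+2n\sum_a\sigma_ac_aU_{ia}^2=Rv_i \tag{19}$$

The equality in Eq 19 is exact. It follows from Eq 17 by comparing the constant terms and the coefficients of $nU_{ia}^2-1$. This proves Eq 18.

Since $|v|_2\ge1$, we get $\|K\|\ge R-|r|_2$, which is the lower half of the proposition.

**Step 4: overlap with the Perron vector.** Suppose $\|K\|\ge R$. Let $\phi\ge0$ be a nonzero vector with $K\phi=\|K\|\phi$. Eq 19 shows that $\Delta v_i\ge q_i-t$. Because $q=K\mathbf 1$,

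$$\Delta\langle\phi,v\rangle\ge\langle\phi,(K-tI)\mathbf 1\rangle=(\|K\|-t)\,|\phi|_1\ge\Delta|\phi|_1$$

Combining this with $(\|K\|-R)\langle\phi,v\rangle=\langle\phi,r\rangle$ gives

$$\|K\|-R\le|r|_2\,\frac{|\phi|_2}{|\phi|_1} \tag{20}$$

**Step 5: the Perron vector is spread out.** By Eq 15 with $p=12$ and Eq 16,

$$\Pr\big(\max_i\omega_i>\Delta/2\big)\le Cn\,(n\Delta)^{-6}\le Cn^{-2}$$

Since $\|K\|\le n$, this event contributes $O(1/n)$ to the expectation. Outside it, and still assuming $\|K\|\ge R$, the equation $(\|K\|-t-\omega_i)\phi_i=(J\phi)_i$ gives $\phi\le(2/\Delta)J\phi$ entrywise. Put

$$\kappa=\Big(\frac1{n^2}\sum_{i,j}\Big(\frac{2nJ_{ij}}\Delta\Big)^4\Big)^{1/4}$$

Eq 15 and 16 give $E\kappa^4\le C$. Two applications of Hölder's inequality yield

$$|\phi|_4\le\kappa|\phi|_{4/3}\le\kappa\,|\phi|_1^{2/3}|\phi|_4^{1/3}$$

Hence $|\phi|_2\le|\phi|_4\le\kappa^{3/2}|\phi|_1$. By Eq 18, Eq 20 and Cauchy–Schwarz,

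$$E(\|K\|-R)_+\le(E\kappa^3)^{1/2}(E|r|_2^2)^{1/2}+C/n\le C/\sqrt n$$

This finishes the proof. ∎

Apply Proposition 4 conditionally on $\lambda$, with $h$ from Eq 14 at $\zeta=0$. Then $\sigma=\hat s$ and $t=\hat\tau$, so

$$E\,\Big|\frac2{\hat\alpha_a}-R(\hat s,\hat\tau)\Big|\le\frac{C\operatorname{Tr}H}{\sqrt n} \tag{21}$$

To pass to population quantities, pad $s$ and $\hat s$ to the same length. Eq 4 gives

$$|R(\hat s,\hat\tau)-R(s,\tau)|\le\big|\|\hat s\|_1-\|s\|_1\big|+4\|\hat s-s\|_2+|\hat\tau-\tau|$$

By Eq 24 and 25, each term has expectation $O(\operatorname{Tr}H/\sqrt n)$. This proves Eq 7.

### 4.3 Size of $\tau$

For a positive semidefinite $n\times n$ matrix $M$ with eigenvalues in decreasing order, let

$$\Psi(M)=\frac1{n^2}\sum_aa\,\lambda_a(M)=\frac1{n^2}\sum_{k=0}^{n-1}\sum_{a>k}\lambda_a(M)$$

The harmonic mean of two numbers lies between their minimum and twice their minimum. Hence $\Psi(G)\le\hat\tau\le4\Psi(G)$.

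By Ky Fan's principle [5], $\sum_{a>k}\hat s_a\le\sum_{i>k}(X'X/n)_{ii}$ in the eigenbasis of $H$. Taking expectations and summing over $k$ gives $E\Psi(G)\le\theta$.

The same principle shows that $\Psi$ is concave. Being homogeneous, it is superadditive. With $s_{d+1}=0$, write $G=\sum_j(s_j-s_{j+1})G_j$, where $G_j=Z_jZ_j'$ and $Z_j$ holds the first $j$ columns of $Z=XH^{-1/2}$.

By Cauchy–Schwarz, eigenvalues of index at most $(\operatorname{Tr}M)^2/(4\operatorname{Tr}M^2)$ carry at most half of $\operatorname{Tr}M$. Therefore

$$\Psi(M)\ge\frac{(\operatorname{Tr}M)^3}{8n^2\operatorname{Tr}M^2}$$

The function $x^3/y$ is convex on the positive quadrant. Since $E\operatorname{Tr}G_j=nj$ and $E\operatorname{Tr}G_j^2=nj(n+j+1)$, Jensen's inequality gives

$$E\Psi(G_j)\ge\frac{j^2}{8(n+j+1)}\ge\frac1{24}\sum_{i\le j}\min\Big(1,\frac in\Big)$$

Summing with weights $s_j-s_{j+1}$ gives $E\Psi(G)\ge\theta/24$. This completes the proof of Theorem 2.

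### 4.4 Additional bounds

We now prove Corollary 3.

**(a)** The left inequality follows from Eq 7 and $R(s,\tau)\ge R(s,0)\ge\operatorname{Tr}H$. For the right one, by Eq 21 and 24 it suffices to prove the deterministic bound

$$R(\hat s,\hat\tau)\le R_0:=\Big(1+\frac8{\sqrt n}\Big)\|\hat s\|_1+2\hat s_1$$

Scale so that $\|\hat s\|_1=1$. Put $k=\lceil\sqrt n\,\rceil$ and $p=\sum_{a\le k}\hat s_a$. In Eq 6, bound the harmonic mean by the arithmetic mean when $a,b>k$, and by twice the minimum otherwise. This gives

$$\hat\tau\le1-p+4k/n\le1-p+8/\sqrt n$$

So $R_0-\hat\tau-2\hat s_a\ge p>0$ for every $a$. Also $\sum\hat s_a^2\le\hat s_1p+\hat s_k\le(\hat s_1+1/k)p$. At $R_0$, the right side of Eq 5 is therefore at most $1+2\hat s_1+2/k\le R_0$. That side is decreasing in $R$, so the root is at most $R_0$.

**(b)** Scale so that $\operatorname{Tr}H=1$. Then $\theta\le1$, and $\tau\le1$ because $\hat\tau\le\|\hat s\|_1$. For $0\le t\le1$, Eq 4 gives $1\le R(s,t)\le1+4\sqrt{s_1}\le5$. Differentiating Eq 5,

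$$\partial_tR=\frac D{1+D},\qquad D=\sum_a\frac{2s_a^2}{(R-t-2s_a)^2}\ge\frac{2s_1^2}{25}$$

Using $\theta/24\le\tau\le4\theta$, we obtain

$$c\,(s_1\theta)^2\le R(s,\tau)-R(s,0)\le4\min(\theta,\sqrt{s_1})\le4(s_1\theta)^{1/3}$$

The claim now follows from Eq 7.

**(c)** Scale so that $s_1=1$, and put $R=2/\alpha_a>2$. Then

$$1=\sum_a\frac{s_a}{R-2s_a}\ge\frac1{R-2}+\frac{\operatorname{Tr}H-1}R$$

Consequently

$$\frac{\alpha_a}{\alpha_m}=\frac{\operatorname{Tr}H+2}R\le1+\frac3R-\frac1{R-2}\le3-\sqrt3$$

with the last maximum attained at $R=3+\sqrt3$. Together with (a) this gives the bound. The two limits are computed in Appendix B.

# 5 Appendix

## A Moment estimates

### A.1 Haar bases

Let $u_1,\dots,u_m$ be a Haar orthonormal basis of $\mathbb R^m$. For symmetric traceless $A$, all $j,k$ and all $p\ge1$,

$$\|u_j'Au_k\|_{L^p}\le C_p\|A\|_F/m \tag{22}$$

For $j=k$, write a standard Gaussian vector as $g=\|g\|u$, with independent factors. Then use $\|g'Ag\|_{L^p}\le C_p\|A\|_F$ and $E\|g\|^{2p}\ge m^p$. For $j\ne k$, polarize with $(u_j\pm u_k)/\sqrt2$, each of which is uniform on the sphere.

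For $m\ge3$ and any symmetric $A,B$, the sum $Q=\sum_j(u_j'Au_j)(u_j'Bu_j)$ satisfies

$$EQ=\frac{\operatorname{Tr}A\operatorname{Tr}B+2\operatorname{Tr}AB}{m+2},\qquad\operatorname{Var}Q\le\frac{C\|A\|_F^2\|B\|_F^2}{m^3} \tag{23}$$

The mean is the fourth moment formula on the sphere. For the variance we may take $A$ and $B$ traceless, since this changes $Q$ by a constant and does not increase their Frobenius norms. We may also work on $SO(m)$, since $Q$ ignores the signs of the $u_j$.

Let $\partial_{jk}$ differentiate along the rotation of the pair $u_j,u_k$. The Poincaré inequality on $SO(m)$, a consequence of the log-Sobolev inequality in [10, Chapter 5], states that for smooth $f$

$$\operatorname{Var}f\le\frac Cm\,E\sum_{j<k}(\partial_{jk}f)^2$$

With matrix entries taken in the basis $(u_j)$,

$$\partial_{jk}Q=2A_{jk}(B_{jj}-B_{kk})+2B_{jk}(A_{jj}-A_{kk})$$

By Eq 22 this has second moment at most $C\|A\|_F^2\|B\|_F^2/m^4$, and Eq 23 follows.

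### A.2 Sample eigenvalues

Let $\hat H=X'X/n$. Gaussian fourth moments give $E\|\hat H-H\|_F^2=((\operatorname{Tr}H)^2+\operatorname{Tr}H^2)/n$ and $\operatorname{Var}\operatorname{Tr}\hat H=2\operatorname{Tr}H^2/n$. With the Hoffman–Wielandt inequality [5], these yield

$$E\|\hat s-s\|_2^2\le\frac{2(\operatorname{Tr}H)^2}n,\qquad E\big(\|\hat s\|_1-\|s\|_1\big)^2\le\frac{2(\operatorname{Tr}H)^2}n \tag{24}$$

The harmonic mean is 2-Lipschitz in each argument, so $\hat\tau$ is 4-Lipschitz in $\hat s$ for the $\ell^1$ norm. Replacing $x_i$ by zero raises no eigenvalue of $\hat H$ and lowers their sum by $\|x_i\|^2/n$. It therefore changes $\hat\tau$ by at most $4\|x_i\|^2/n$. The Efron–Stein inequality [1] gives

$$\operatorname{Var}\hat\tau\le\frac{16E\|x_1\|^4}n\le\frac{48(\operatorname{Tr}H)^2}n \tag{25}$$

## B The example worked out

Take $H$ from Section 1.1, so that $\operatorname{Tr}H=4$ and $\|H\|=1$.

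**Fresh observations.** Eq 1 gives $\alpha_m=1/3$. The vector of weak eigenvalues has $\ell^2$ norm tending to zero, so Eq 4 gives

$$\frac2{\alpha_a}\to\lambda_{\max}\begin{pmatrix}4&\sqrt2\\\sqrt2&2\end{pmatrix}=3+\sqrt3$$

**Monotonic convergence on the dataset.** Here $\gamma=1$ and the effective rank is $4$. Theorem 1 gives $2/\hat\alpha_m\sim2\log n$.

**Asymptotic convergence on the dataset.** We have $G=gg'+(3/m)YY'$, where $g\in\mathbb R^n$ and $Y\in\mathbb R^{n\times m}$ are standard Gaussian. Since $m/n\to\infty$, we have $\|YY'/m-I\|\to0$. Hence $\lambda_1/n\to1$, and $\lambda_2,\dots,\lambda_n\to3$ uniformly.

Fix $\zeta\ge0$ and put $t_\zeta=18/(6+\zeta)$. For $h$ from Eq 14, the parameters of Proposition 4 satisfy

$$\sigma_1\to1,\qquad\sum_{a\ge2}\sigma_a\to t_\zeta,\qquad\sum_{a\ge2}\sigma_a^2\to0,\qquad t\to t_\zeta$$

In the last limit, the first row and column of $h$ are negligible because $h_{1b}\le2\lambda_b$. Proposition 4 and Eq 4 now give

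$$\|K_\zeta\|\to\lambda_{\max}\begin{pmatrix}1+t_\zeta&\sqrt2\\\sqrt2&2+t_\zeta\end{pmatrix}=3+t_\zeta$$

At $\zeta=0$ this is $6$. Hence $\hat\alpha_a\to1/3=\alpha_m$ and $\alpha_a/\hat\alpha_a\to6/(3+\sqrt3)=3-\sqrt3$.

For $\alpha=0.4$, the decreasing function $\alpha(3+t_\zeta)$ crosses $2$ at $\zeta=3$. By Eq 12, $n(\rho(T)-1)\to6/5$, and therefore $\rho(T)^n\to e^{6/5}$.

## C Larger batches

Suppose each step averages $\beta$ gradients drawn independently from the Gaussian dataset, and let $\hat\alpha_{a,\beta}$ be the threshold for asymptotic convergence. For $\alpha(1-1/\beta)\hat s_1<2$, define

$$\tilde s_a=\frac{\hat s_a}{1-\alpha(1-1/\beta)\hat s_a/2}$$

Compute $\tilde\tau$ from $\tilde s$ as in Eq 6. On this range of $\alpha$, the function $\alpha R(\tilde s,\tilde\tau)$ increases continuously from $0$ to $\infty$. Let $\alpha_*$ be the point where it equals $2\beta$. This number depends only on $\beta$ and the eigenvalues of $G$. We claim that for all $n,d,H,\beta$,

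$$E\,\Big|\frac{\alpha_*}{\hat\alpha_{a,\beta}}-1\Big|\le\frac C{\sqrt n} \tag{26}$$

The second moment operator now satisfies $n(I-T)/\alpha=\tilde L-(\alpha/\beta)\Phi^*\Phi$, where $\tilde L$ multiplies entry $(a,b)$ by

$$\lambda_a+\lambda_b-\alpha(1-1/\beta)\lambda_a\lambda_b/n$$

Convergence requires $\tilde L\succ0$, which holds exactly on the stated range. There the argument of Section 4.1 gives the criterion $\alpha\|\tilde K\|<2\beta$, where $\tilde K$ is Eq 13 with $h_{ab}$ the harmonic mean of $n\tilde s_a$ and $n\tilde s_b$.

Eq 13 is a sum of positive semidefinite rank-one matrices with weights $h_{ab}$, so $\|\tilde K\|$ is nondecreasing in $\alpha$. It follows that $\alpha_*/\hat\alpha_{a,\beta}$ lies between $1$ and the value of $\|\tilde K\|/R(\tilde s,\tilde\tau)$ at $\alpha_*$. Applying Proposition 4 conditionally on $\lambda$, and using $R(\tilde s,\tilde\tau)\ge\|\tilde s\|_1$, proves Eq 26.
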